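\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\IO}{{I\times\Omega}}
\newcommand{\Lad}{L_{\mathrm{ad}}}
\newcommand{\Ladt}{L_{\mathrm{ad}}^\tau}
\newcommand{\dth}{d_{\tau h}}
\newcommand{\yth}{y_{\tau h}}
\newcommand{\jth}{j_{\tau h}}
\newcommand{\ovj}{\overline{j}}
\newcommand{\ovd}{\overline{d}}
\newcommand{\ovl}{\overline{l}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
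\title[Optimal control of nonsmooth damage models]{A priori error estimates for the optimal cost in the control of nonsmooth gradient enhanced damage models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dG(0)cG(1) discretization of tracking type control problems for viscous gradient enhanced damage, with the nonsmooth damage law and an $L^2$ control cost. Two state equations are covered: the semilinear model on convex polytopes in two and three dimensions, and the full quasilinear model for a clamped isotropic convex polygon with bounded loads and a large penalty parameter. For the semilinear model we show that an optimal control need not exist. Nevertheless, for both models the optimal values converge with order $\tau+h^2$ (with $\tau|\ln\tau|$ in place of $\tau$ in three dimensions), and every global discrete minimizer is optimal for the continuous problem up to an error of this order. We assume that the initial damage is in $H^2$, that the desired damage is bounded, and that the other desired states have bounded variation in time. No growth condition, no information on the kink set and no convexity of the set of loads is required. For the semilinear model the order is sharp, up to the logarithm. The proof combines an endpoint regularity estimate for the damage rate with a theorem on vector balancing.
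\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with the space-time finite element approximation of the problem to minimize
\[J(y,d,l)=\frac12\norm{y-y_d}^2_{L^2(\IO)}+\frac12\norm{d-d_d}^2_{L^2(\IO)}+\frac{\alpha_l}{2}\norm{l}^2_{L^2(\IO)}\]
over all loads $l$ with values in a given set $U$. Here $I=(0,T)$, $\Omega\subset\R^N$, and the local damage $d$ obeys the law
\begin{equation}\label{eq:ode}
\delta\,\partial_t d=\bigl(\beta(\varphi-d)-r\bigr)^+,\qquad d(0)=d_0,
\end{equation}
where $s^+=\max\{s,0\}$. The state $y$ contains the nonlocal damage $\varphi$ and solves an elliptic problem at each time. In the \emph{semilinear model} we have $N\in\{2,3\}$, $y=\varphi$ and
\begin{equation}\label{eq:S}\tag{S}
-\alpha\Delta\varphi+\beta\varphi=\beta d+l\ \text{ in }\Omega,\qquad \varphi=0\ \text{ on }\partial\Omega .
\end{equation}
In the \emph{quasilinear model} we have $N=2$, the state $y=(u,\varphi)$ includes the displacement, and
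\begin{equation}\label{eq:Q}\tag{Q}
\begin{aligned}
-\Div\bigl(g(\varphi)\CC\varepsilon(u)\bigr)&=l&&\text{in }\Omega,&\quad u&=0&&\text{on }\partial\Omega,\\
-\alpha\Delta\varphi+\beta\varphi+\tfrac12g'(\varphi)\CC\varepsilon(u):\varepsilon(u)&=\beta d&&\text{in }\Omega,&\partial_n\varphi&=0&&\text{on }\partial\Omega .
\end{aligned}
\end{equation}
System \eqref{eq:ode}, \eqref{eq:Q} is the viscous version of the damage model of \cite{DH08}. Its analysis is due to Meyer and Susu \cite{MS19}.

Holtmannsp\"otter, R\"osch and Vexler \cite{HRV} considered \eqref{eq:S} with a linear equation in place of \eqref{eq:ode}. For the objective above they proved that the dG(0)cG(1) method approximates the optimal control with order $\tau+h^2$. The nonsmooth law was taken up in \cite{HR}, where two obstacles are pointed out. The control-to-state map is not weakly continuous, so that the usual existence proof fails. Moreover, an optimal control, if there is one, has no evident regularity in time. For these reasons the $L^2$ cost is replaced in \cite{HR} by an $H^1$ cost in time. The states are then approximated with order $\tau+h^{3/2-\epsilon}$, and estimates for the controls are derived from a quadratic growth condition.

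We keep the $L^2$ cost. The first obstacle turns out to be real: for \eqref{eq:S} without control constraints and for every choice of the parameters, there is a continuous desired damage for which no optimal control exists (Theorem \ref{thm:nonexistence}). Slow damage growth is produced most cheaply by ever shorter pulses of the load. Our main result is that the method attains the order of the linear theory all the same, when the error is measured in the cost. Let $j$ and $\jth$ be the continuous and discrete reduced objectives, and put
\[\kappa_\tau=1\quad\text{if }N=2,\qquad\kappa_\tau=1+|\ln\tau|\quad\text{if }N=3 .\]
Theorem \ref{thm:main} states that, for small $\tau$ and quasi-uniform spatial meshes,
\begin{equation}\label{eq:intro}
|\inf j-\inf\jth|\le C(\kappa_\tau\tau+h^2),\qquad j(\ovl_{\tau h})-\inf j\le C(\kappa_\tau\tau+h^2)
\end{equation}
for every global discrete minimizer $\ovl_{\tau h}$. The domain is a convex polytope, $d_0\in H^2(\Omega)$, $d_d$ is bounded, and $y_d$ has bounded variation in time. For \eqref{eq:S} the set $U$ is arbitrary. For \eqref{eq:Q} we need isotropic elasticity, a smooth nondegenerate $g$, a bounded set $U$ and a large $\beta$. Nothing is assumed about minimizers, and $\tau$ and $h$ are not coupled. For \eqref{eq:S} the order $\tau+h^2$ of the optimal values cannot be improved (Proposition \ref{prop:sharp}). We do not know whether the logarithm is needed for $N=3$.

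The main difficulty is to replace a merely measurable load by a piecewise constant one. Averaging may remove all damage, because the averages may stay below the threshold $r$. Evaluating the load at independent random times gives only the order $\tau^{1/2}$. We show that one evaluation point per time step can be selected in such a way that damage and cost change by $O(\kappa_\tau\tau)$ (Theorem \ref{thm:sampling}). The selection yields first order if the damage rates have more than $N/2$ derivatives in $L^2(\Omega)$. The kink in \eqref{eq:ode} leaves them $3/2$ derivatives. This is sufficient for $N=2$ and exactly critical for $N=3$.

We briefly review further related work. Error estimates for the uncontrolled quasilinear system are derived in \cite{H21}. Optimality conditions for damage models of this type can be found in \cite{S17,B23}. For systems with finitely many modes, sum-up rounding approximates relaxed controls with first order; see \cite{SBD12} for ODEs and \cite{HS13} for evolution equations. The constants there depend on the number of modes, whereas here both the loads and the damage rates range over infinite dimensional sets. For nonconvex differential inclusions the order $\tau^{1/2}$ is obtained in \cite{G03}. Our selection rests on a theorem of Kulkarni, Reis and Rothvoss \cite{KRR}, which builds on work of Banaszczyk \cite{Ba12}, and on the halving argument of \cite{LSV86}. A similar combination of halving and balancing is used for quadrature in \cite{DM24}. The regularity estimate follows Savar\'e's observation \cite{Sa96} that the positive part preserves bounded variation of the gradient.

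Section 2 contains the assumptions, the discretization and the results we quote. Section 3 treats the state equation, including the selection theorem. In Section 4 we prove \eqref{eq:intro} and draw conclusions for the optimal damage. The examples for nonexistence and sharpness are given in Section 5.

\section{Mathematical preliminaries}
Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a convex polygon or polyhedron, and let $T,\alpha,\beta,\delta,r,\alpha_l>0$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$, also for vector valued functions. The index $\IO$ refers to $L^2(\IO)$, and $\norm{\cdot}_p$ is the norm of $L^p(\Omega)$.

\begin{assumption}\label{ass}
We have $d_0\in H^2(\Omega)$ and $d_d\in L^\infty(\IO)$, and $y_d$ is an $L^2(\Omega)$-valued function of bounded variation on $[0,T]$. One of the following two cases holds.
\begin{itemize}
\item[(S)] The elliptic problem is \eqref{eq:S}, and $U\subset L^2(\Omega)$ is any nonempty set.
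\item[(Q)] The elliptic problem is \eqref{eq:Q}, $N=2$, and $U\subset L^2(\Omega)^2$ is nonempty and bounded. The tensor $\CC$ is isotropic with positive Lam\'e constants. The function $g\in C^3(\R)$ has bounded derivatives up to order three, and $0<g_0\le g\le1$. Finally, $\beta\ge\beta_0$.
\end{itemize}
\end{assumption}
The number $\beta_0$ is fixed in the proof of Proposition \ref{prop:elliptic}. It depends only on $\Omega$, $\alpha$, $\CC$, $g$, the bound for $U$ and the shape regularity of the meshes. Assumption \ref{ass} is in force throughout. The admissible set $\Lad$ consists of all $l\in L^2(\IO)$ with $l(t)\in U$ for almost all $t$.

Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $\tau_m=|I_m|$ and $\tau=\max\tau_m\le1$. By $\Ladt$ we denote the set of all $l\in\Lad$ that have a constant value $l_m$ on each $I_m$. Let $X_h$ be the space of continuous piecewise linear functions on a member of a quasi-uniform family of simplicial meshes of $\Omega$. We put $V_h=X_h\cap H_0^1(\Omega)$. The $L^2$-projection onto $X_h$ is $P_h$, and the nodal interpolation is $i_h$.

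For $l\in U$ and $d\in L^2(\Omega)$ let $Y(l,d)$ be the weak solution of the elliptic problem. Let $Y_h(l,d)$ be its Galerkin approximation, in $V_h$ for \eqref{eq:S} and in $V_h^2\times X_h$ for \eqref{eq:Q}. For $l\in\Ladt$ the dG(0)cG(1) state $(\yth,\dth)$ has on $I_m$ the values given by
\begin{equation}\label{eq:scheme}
y_{h,m}=Y_h(l_m,d_{h,m}),\qquad d_{h,m}=d_{h,m-1}+\frac{\tau_m}{\delta}P_h\bigl(\beta(\varphi_{h,m}-d_{h,m})-r\bigr)^+,
\end{equation}
with $d_{h,0}=P_hd_0$. For \eqref{eq:S} this is the scheme of \cite{HR}. Constants $C$ may depend on the data and on the mesh family, but not on $h$ or the time grid.

We use four known results.

(i) Put $D_z^2v=v(\cdot+z)-2v+v(\cdot-z)$. For $p\in\{1,2\}$ and $v\in L^p(\R^N)$,
\begin{equation}\label{eq:approx}
\norm{v-P_hv}_p\le C\sup_{|z|\le h}\norm{D_z^2v}_{L^p(\R^N)} .
\end{equation}
Indeed, $P_h$ is uniformly bounded in $L^p(\Omega)$ \cite{DDW75}. Hence the left-hand side is at most $C(\norm{v-w}_p+h^2\norm{\nabla^2w}_p)$ for every $w\in W^{2,p}(\R^N)$. The infimum over $w$ is controlled by the second modulus of smoothness \cite[Ch.~5, \S4]{BS88}.

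(ii) The Dirichlet and Neumann problems for $-\alpha\Delta+\beta$ are $H^2$-regular \cite{GV85}. For $N=2$ so is the Dirichlet problem for $-\Div\CC\varepsilon(\cdot)$ \cite{BS92}. By interpolation and Sobolev's embedding, for $N=2$ the solution operators map $L^s$ to $W^{1,s^*}$, where $1<s<2$ and $1/s^*=1/s-1/2$.

(iii) Suppose that a linear operator is bounded from $W_0^{1,p}(\Omega)^2$ to $W^{-1,p}(\Omega)^2$ for $p=4/3$ and $p=4$, and is coercive for $p=2$. Then it is invertible for some $p\in(2,4)$. This $p$ and the norm of the inverse depend only on $\Omega$, the two bounds and the coercivity constant. This is \v{S}ne\u{\i}berg's theorem in its quantitative form \cite[Appendix A]{ABES19}.

(iv) The last result is \cite[Theorem 1]{KRR}. See \cite{AA26} for an efficient construction of such signs.
\begin{theorem}[Kulkarni, Reis, Rothvoss]\label{thm:KRR}
Let $v_1,\dots,v_n$ be vectors of length at most one in a finite dimensional Euclidean space. There are random signs $\sigma_1,\dots,\sigma_n\in\{-1,1\}$ such that all partial sums $S_k=\sum_{i\le k}\sigma_iv_i$ satisfy $\E\exp(\langle S_k,w\rangle^2/100)\le2$ for every unit vector $w$. In particular, $\E\langle S_k,w\rangle^2\le100$.
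\end{theorem}

\section{Numerical analysis of the state equation}
\subsection{The elliptic problem}
The following three estimates are all that the rest of this section needs to know about the elliptic problem. The $L^1$-norm in the third one is what leads to the order $h^2$.

\begin{proposition}\label{prop:elliptic}
The maps $Y$ and $Y_h$ are well defined. For all $l,l'\in U$ and $d,d'\in L^2(\Omega)$,
\begin{equation}\label{eq:E1}
\norm{Y(l,d)-Y(l',d')}+\norm{Y_h(l,d)-Y_h(l',d')}\le C\{\norm{l-l'}+\norm{d-d'}\}.
\end{equation}
If $\norm{l},\norm{d}\le R$, then in addition
\begin{align}
\norm{Y(l,d)}_{H^2(\Omega)}&\le C_R,\label{eq:E2}\\
\norm{Y(l,d)-Y_h(l,d')}&\le C_R\{h^2+\norm{d-d'}_1+\norm{d-d'}^2\}.\label{eq:E3}
\end{align}
\end{proposition}
\begin{proof}
For \eqref{eq:S} we have $Y=G(\beta d+l)$ and $Y_h=G_h(\beta d+l)$ with selfadjoint solution operators. They satisfy $\norm{Gf}_{H^2(\Omega)}\le C\norm f$ and $\norm{Gf-G_hf}\le Ch^2\norm f$. An inverse estimate gives
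\begin{equation}\label{eq:Ghinfty}
\norm{G_hf}_\infty\le Ch^{-N/2}\norm{G_hf-i_hGf}+\norm{Gf}_\infty\le C\norm f .
\end{equation}
By duality $\norm{G_hf}\le C\norm f_1$, and all three estimates follow.

We turn to \eqref{eq:Q} and write $W(u,v)=\CC\varepsilon(u):\varepsilon(v)$. The first two steps are the approach of \cite{HMW11,MS19}, carried out uniformly in $h$.

\emph{Step 1: Higher integrability.} For measurable $a$ with $g_0\le a\le1$ let $\langle A_au,v\rangle=\int_\Omega aW(u,v)$. Let $Q_h$ be the Scott--Zhang projection onto $V_h^2$, which is uniformly bounded in $W_0^{1,p}$ for $1<p<\infty$. By Korn's inequality the operator
\[Q_h^*A_aQ_h+(\mathrm{id}-Q_h)^*A_1(\mathrm{id}-Q_h)\]
satisfies the hypotheses of (iii) uniformly in $a$ and $h$. It maps the Galerkin solution of $A_au=l$ to $Q_h^*l$. The same holds for the exact solution, with $\mathrm{id}$ in place of $Q_h$. Hence there is $p\in(2,4)$ such that both solutions satisfy $\norm{\nabla u}_p\le C$ for all $l\in U$. Define $q<\infty$ by $1/p+1/q=1/2$.

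\emph{Step 2: Monotonicity.} Given $l_i\in U$ and $\varphi_i\in H^1(\Omega)$, $i=1,2$, let $u_i$ solve $A_{g(\varphi_i)}u_i=l_i$ and put $n_i=\frac12g'(\varphi_i)W(u_i,u_i)$. Step 1 and H\"older's inequality yield
\begin{equation}\label{eq:nonlin}
\begin{aligned}
\norm{\nabla(u_1-u_2)}&\le C\{\norm{\varphi_1-\varphi_2}_q+\norm{l_1-l_2}\},\\
|(n_1-n_2,\psi)|&\le C\{\norm{\varphi_1-\varphi_2}_q+\norm{\nabla(u_1-u_2)}\}\norm\psi_q ,
\end{aligned}
\end{equation}
with $C$ independent of $\beta$. The same is true for Galerkin solutions. The embedding $H^1(\Omega)\subset L^q(\Omega)$ is compact, so for every $C_*$ there is $\beta_0$ with
\begin{equation}\label{eq:ehrling}
C_*\norm\psi_q^2\le\tfrac\alpha2\norm{\nabla\psi}^2+\tfrac{\beta_0}2\norm\psi^2\qquad\forall\psi\in H^1(\Omega).
\end{equation}
Take $C_*$ large and eliminate the displacement. The remaining equation for $\varphi$ is then strongly monotone and Lipschitz continuous on $H^1(\Omega)$, and so is its discrete version on $X_h$, uniformly in $h$. This proves unique solvability and \eqref{eq:E1}.

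Fix $y=(u,\varphi)=Y(l,d)$. The linearization of \eqref{eq:Q} at $y$ is the symmetric form
\begin{align*}
b((v,\psi),(v',\psi'))=\int_\Omega&g(\varphi)W(v,v')+g'(\varphi)\{\psi W(u,v')+\psi'W(u,v)\}\\
&+\tfrac12g''(\varphi)W(u,u)\psi\psi'+\alpha\nabla\psi\cdot\nabla\psi'+\beta\psi\psi'\,dx .
\end{align*}
It is bounded on $H^1_0(\Omega)^2\times H^1(\Omega)$. On the diagonal, the terms with $g'$ and $g''$ are bounded by $C(\norm{\nabla v}\norm\psi_q+\norm\psi_q^2)$. Thus $b$ is coercive if $C_*$ in \eqref{eq:ehrling} is large enough. This fixes $\beta_0$. From now on constants may depend on $R$.

\emph{Step 3: Regularity.} Since $W(u,u)\in L^{p/2}$, (ii) gives a bound for $\nabla\varphi$ in $L^s$ with some $s>2$. Let $v\in H_0^1(\Omega)^2$ solve $A_{g(\varphi)}v=f\in L^2(\Omega)^2$. Testing with $w/g(\varphi)$, $w\in C_c^\infty(\Omega)^2$, shows that
\[-\Div\CC\varepsilon(v)=g(\varphi)^{-1}\{f+g'(\varphi)\CC\varepsilon(v)\nabla\varphi\}.\]
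If $\nabla v\in L^k$ with $k\ge2$ and $1/k+1/s>1/2$, then (ii) lowers $1/k$ by the fixed amount $1/2-1/s$. After finitely many steps the right-hand side is in $L^2$. Therefore
\begin{equation}\label{eq:H2}
\norm v_{H^2(\Omega)}\le C\norm f .
\end{equation}
In particular $u\in H^2$. Then $W(u,u)\in L^2$ and $\varphi\in H^2$, which proves \eqref{eq:E2}.

\emph{Step 4: The error in $H^1$.} Let $e=(e_u,e_\varphi)=Y_h(l,d')-y$, and let $\tilde u_h$ be the Galerkin displacement for the coefficient $g(i_h\varphi)$. C\'ea's lemma and the first line of \eqref{eq:nonlin} give $\norm{\nabla(u-\tilde u_h)}\le Ch$. The second line of \eqref{eq:nonlin} uses only the $W^{1,p}$-bounds, so it applies to the pairs $(u,\varphi)$ and $(\tilde u_h,i_h\varphi)$. Hence $i_h\varphi$ solves the reduced discrete equation with datum $d'$ up to a residual of dual norm at most $C(h+\norm{d-d'})$. Strong monotonicity and \eqref{eq:nonlin} yield
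\begin{equation}\label{eq:H1error}
\norm e_{H^1(\Omega)}\le C\{h+\norm{d-d'}\}.
\end{equation}

\emph{Step 5: Duality.} Let $w=(v,\psi)$ solve $b(w,\cdot)=(e,\cdot)$. Then $\norm w_{H^1(\Omega)}\le C\norm e$ and
\begin{align*}
-\alpha\Delta\psi+\beta\psi&=e_\varphi-g'(\varphi)W(u,v)-\tfrac12g''(\varphi)W(u,u)\psi,\\
A_{g(\varphi)}v&=e_u+\Div(g'(\varphi)\psi\,\CC\varepsilon(u)).
\end{align*}
The first right-hand side is in $L^{4/3}$, so $\psi\in W^{1,4}$. Then the second one is in $L^2$, and $v\in H^2$ by \eqref{eq:H2}. Now the first one is in $L^2$ as well. Altogether $\norm w_{H^2(\Omega)}\le C\norm e$.

Test the continuous and the discrete problem with $(v_h,\psi_h)=i_hw$ and subtract. Taylor's formula gives $b(e,i_hw)=\beta(d'-d,\psi_h)+\mathcal R$, where
\begin{align*}
|\mathcal R|&\le C\int_\Omega\bigl(|e_\varphi||\nabla e_u|+e_\varphi^2|\nabla u|\bigr)|\nabla v_h|+\bigl(|\nabla e_u|^2+e_\varphi^2|\nabla u|^2\bigr)|\psi_h|\,dx\\
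&\le C\norm e_{H^1(\Omega)}^2\{\norm{\nabla v_h}_4+\norm{\psi_h}_\infty\}.
\end{align*}
The last bracket is at most $C\norm w_{H^2(\Omega)}$. We arrive at
\[\norm e^2=b(e,w-i_hw)+b(e,i_hw)\le C\{h\norm e_{H^1(\Omega)}+\norm{d-d'}_1+\norm e^2_{H^1(\Omega)}\}\norm e ,\]
and \eqref{eq:E3} follows from \eqref{eq:H1error}.
\end{proof}

\subsection{The continuous problem}
Let $\Phi$ be the $\varphi$-component of $Y$. The state equation reads
\[\partial_td=F(l,d):=\delta^{-1}\bigl(\beta\Phi(l,d)-\beta d-r\bigr)^+,\qquad d(0)=d_0 .\]
By \eqref{eq:E1} the map $F$ is Lipschitz continuous with values in $L^2(\Omega)$. Thus every $l\in\Lad$ has a unique state. For small $\tau$, each step of \eqref{eq:scheme} is uniquely solvable by the contraction principle. Gronwall's lemma gives
\begin{equation}\label{eq:stab}
\sup_t\norm{d(t)-d'(t)}\le C\int_I\norm{l(t)-l'(t)}\,dt
\end{equation}
for the damage caused by two loads, on both the continuous and the discrete level.

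We call $l\in\Lad$ \emph{$R$-bounded} if $\norm{l(t)}\le R$ almost everywhere. After a change on a null set, $l(t)\in U$ and $\norm{l(t)}\le R$ hold for every $t$. We then define $y(t)=Y(l(t),d(t))$ and $\partial_td(t)=F(l(t),d(t))$ for every $t$. In the rest of this section constants may depend on $R$, but not on the particular load. We have
\begin{equation}\label{eq:bounds}
\norm{\partial_td(t)}+\norm{y(t)}_{H^2(\Omega)}+\norm{d(t)}_\infty\le C .
\end{equation}
To see this, apply Gronwall's lemma in $L^2(\Omega)$, then \eqref{eq:E2}, and then Gronwall's lemma pointwise in $\Omega$.

We now introduce a seminorm that is adapted to the kink. For compactly supported $v\in L^2(\R^N)$ and $z\ne0$ let
\[[v]_z=\Bigl(\int_{z^\perp}\Bigl(\int_\R\bigl|D_z^2v\bigl(x+s\tfrac z{|z|}\bigr)\bigr|\,ds\Bigr)^2dx\Bigr)^{1/2},\qquad[v]=\sup_{z\ne0}|z|^{-2}[v]_z .\]
Fix a ball $\mathcal B=\{|x|<\varrho\}$ containing $\overline\Omega$, and extend functions in $L^2(\mathcal B)$ by zero. Each $[\cdot]_z$ is a continuous seminorm on $L^2(\mathcal B)$.

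\begin{lemma}\label{lem:kink}
For $v\in L^2(\mathcal B)$, $z\neq0$ and $p\in\{1,2\}$ we have
\[[(v-r)^+]_z\le[v]_z,\qquad\norm{D_z^2v}_{L^p(\R^N)}\le C|z|^{1+1/p}[v].\]
If the extension of $v$ is in $H^2(\R^N)$, then $[v]\le C\norm v_{H^2(\R^N)}$.
\end{lemma}
\begin{proof}
Let $w=(v-r)^+$. Convexity gives $D_z^2w\ge1_{\{v>r\}}D_z^2v$, so the negative parts satisfy $(D_z^2w)^-\le(D_z^2v)^-$. On almost every line parallel to $z$, both second differences have integral zero. On such a line,
\[\int|D_z^2w|=2\int(D_z^2w)^-\le2\int(D_z^2v)^-=\int|D_z^2v| .\]
This is the first estimate. With $\nu=z/|z|$ we have
\[D_z^2v(x)=\int_\R(|z|-|s|)^+\,\partial_\nu^2v(x+s\nu)\,ds\qquad\text{for }v\in H^2(\R^N).\]
The kernel has $L^1$-norm $|z|^2$. Since $\mathcal B$ is bounded, this gives the last assertion.

The second estimate for $p=1$ follows from the Cauchy--Schwarz inequality on $z^\perp$. For $p=2$ we may assume that $v$ is smooth with compact support, because mollification does not increase $[v]$. By Fatou's lemma, the norm of $\partial_\nu^2v$ in $L^2(z^\perp;L^1(\R\nu))$ is at most $[v]$. The kernel has $L^2$-norm at most $|z|^{3/2}$, and Young's inequality on each line finishes the proof.
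\end{proof}

We expand functions on the cube $(-\pi\varrho,\pi\varrho)^N$ in the Fourier modes $e^{ik\cdot x/\varrho}$, $k\in\mathbb Z^N$. Let $\Pi_0$ be the projection onto the constants. For $n\ge1$ let $\Pi_n$ be the projection onto the modes with $2^{n-1}\le|k|_\infty<2^n$. The rank of $\Pi_n$ is at most $2^{(n+1)N}$.

\begin{proposition}\label{prop:reg}
Let $l$ be $R$-bounded. Then $d$ has an extension $\tilde d\in W^{1,\infty}(I;L^2(\mathcal B))$, and for all $t$, $n\geq0$ and $p\in\{1,2\}$,
\begin{align}
\norm{\Pi_n\partial_t\tilde d(t)}_{L^2}&\le C2^{-3n/2},\label{eq:fourier}\\
\norm{d(t)-P_hd(t)}_p&\le Ch^{1+1/p}.\label{eq:proj}
\end{align}
\end{proposition}
\begin{proof}
Let $E$ be a linear extension operator that is bounded in $L^2$ and in $H^2$ and produces functions supported in $\mathcal B$. Let $\tilde d$ solve
\[\delta\,\partial_t\tilde d=(\beta E\varphi-\beta\tilde d-r)^+,\qquad\tilde d(0)=Ed_0,\]
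in $L^2(\mathcal B)$. We use this formula to define $\partial_t\tilde d(t)$ for every $t$. By uniqueness $\tilde d=d$ on $\Omega$, and $\partial_t\tilde d$ is bounded in $L^2(\mathcal B)$. Lemma \ref{lem:kink} and \eqref{eq:bounds} give
\[[\tilde d(0)]_z\le C|z|^2,\qquad[\partial_t\tilde d(t)]_z\le C|z|^2+\tfrac\beta\delta[\tilde d(t)]_z .\]
Gronwall's lemma for fixed $z$ yields $[\tilde d(t)]+[\partial_t\tilde d(t)]\le C$. Now \eqref{eq:proj} follows from Lemma \ref{lem:kink} and \eqref{eq:approx}.

Let $z$ be $2^{-n}\varrho$ times the $i$-th unit vector, $n\ge1$. Then $D_z^2\partial_t\tilde d(t)$ is supported in the cube, and $D_z^2$ multiplies the $k$-th Fourier coefficient by $2\cos(2^{-n}k_i)-2$. This factor is bounded away from zero for $2^{n-1}\le|k_i|<2^n$. Lemma \ref{lem:kink} with $p=2$ and summation over $i$ give \eqref{eq:fourier}.
\end{proof}

\subsection{Discretization of the load in time}
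We first show that the Riemann sums of any bounded measurable function are first order accurate if the evaluation points are well chosen. It is essential that the constant does not depend on the dimension.

\begin{lemma}\label{lem:riemann}
Let $x$ be a measurable function from $(0,T]$ into the unit ball of a finite dimensional Euclidean space. There are random points $s_m\in I_m$, taking finitely many values, such that for every $k\le M$ and every unit vector $w$,
\[\E\Bigl\langle\sum_{m=1}^k\tau_mx(s_m)-\int_0^{t_k}x(t)\,dt,\;w\Bigr\rangle^2\le(21\tau)^2 .\]
\end{lemma}
\begin{proof}
By the law of large numbers there are an integer $n$ and a list of $2^n$ points in each $I_m$ such that the average of $x$ over the list differs from its mean over $I_m$ by at most $\tau/T$. Give these points the weight $2^{-n}\tau_m$. The resulting quadrature error on each $(0,t_k)$ is at most $\tau$.

We halve the lists $n$ times. Suppose that every $I_m$ carries $2^i$ points of weight $2^{-i}\tau_m$. Group them into pairs $(s,s')$, and assign to each pair the vector $\tau_m(x(s)-x(s'))/(2\tau)$, of length at most one. Order all these vectors by increasing $m$ and draw signs according to Theorem \ref{thm:KRR}. Keep $s$ if the sign is positive and $s'$ otherwise, and double the weights.

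The quadrature sum on $(0,t_k)$ changes by $2^{1-i}\tau$ times a signed partial sum of the vectors. Conditionally on the previous stages, the component of this change along $w$ has second moment at most $(10\cdot2^{1-i}\tau)^2$. After the last stage one point $s_m$ of weight $\tau_m$ is left in each $I_m$. The triangle inequality bounds the root mean square error by $\tau+10\tau\sum_{i\ge1}2^{1-i}=21\tau$.
\end{proof}

We write $j(l)=J(y,d,l)$, where $(y,d)$ is the state of $l$.

\begin{theorem}\label{thm:sampling}
Let $l\in\Lad$ be $R$-bounded, with damage $d$. For every time grid there are points $s_m\in I_m$ such that the load $l^\tau\in\Ladt$ with values $l(s_m)$ and its continuous damage $d^\tau$ satisfy
\[\norm{d^\tau-d}_\IO+|j(l^\tau)-j(l)|\le C\kappa_\tau\tau .\]
The constant depends only on $R$ and the data.
\end{theorem}
\begin{proof}
Put $f(t)=\frac12\norm{y(t)-y_d(t)}^2+\frac{\alpha_l}2\norm{l(t)}^2$, which is bounded. For a choice of points $s_m$ define
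\[\xi_k=\sum_{m=1}^k\tau_m\partial_t\tilde d(s_m)-\int_0^{t_k}\partial_t\tilde d\,dt,\qquad\zeta=\sum_{m=1}^M\tau_mf(s_m)-\int_If\,dt .\]

\emph{Step 1: Choice of the points.} Let $n_\tau=\lceil|\log_2\tau|\rceil$ and
\[\omega_n=2^{(N+3)n/4},\qquad\Sigma=\sum_{n=0}^{n_\tau}2^{(N-3)n/2}\le C\kappa_\tau .\]
Consider the function
\[x(t)=\bigl(f(t),\,\omega_0\Pi_0\partial_t\tilde d(t),\dots,\omega_{n_\tau}\Pi_{n_\tau}\partial_t\tilde d(t)\bigr)\]
with values in the orthogonal sum of $\R$ and the ranges of these projections. By \eqref{eq:fourier} we have $|x(t)|^2\le C\Sigma$. We apply Lemma \ref{lem:riemann} to $x/\sqrt{C\Sigma}$ and let $w$ run through orthonormal bases of the summands. This gives $\E\zeta^2\le C\Sigma\tau^2$ and
\[\E\sum_{n=0}^{n_\tau}\norm{\Pi_n\xi_k}_{L^2}^2\le C\Sigma\tau^2\sum_{n=0}^{n_\tau}\frac{2^{Nn}}{\omega_n^2}=C\Sigma^2\tau^2 .\]
By \eqref{eq:fourier}, the remaining modes of $\xi_k$ have norm at most $C2^{-3n_\tau/2}\le C\tau$ for every choice of points. Hence there is a realization with
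\begin{equation}\label{eq:xi}
\zeta^2+\sum_{k=1}^M\tau_k\norm{\xi_k}^2\le C\kappa_\tau^2\tau^2 .
\end{equation}

\emph{Step 2: The damage.} For $s\in I_m$, \eqref{eq:bounds} yields
\[\norm{F(l(s_m),d^\tau(s))-\partial_td(s_m)}\le C\norm{d^\tau(s)-d(s_m)}\le C\{\norm{d^\tau(s)-d(s)}+\tau\}.\]
We integrate from $0$ to $t\in I_k$. The incomplete last interval contributes $O(\tau)$, so
\[\norm{d^\tau(t)-d(t)}\le\norm{\xi_k}+C\tau+C\int_0^t\norm{d^\tau(s)-d(s)}\,ds .\]
Gronwall's lemma and \eqref{eq:xi} give $\norm{d^\tau-d}_\IO\le C\kappa_\tau\tau$.

\emph{Step 3: The cost.} Let $f^\tau$ be defined like $f$, for the load $l^\tau$. By \eqref{eq:E1}, for $t\in I_m$,
\[|f^\tau(t)-f(s_m)|\le C\{\norm{d^\tau(t)-d(t)}+\tau+\norm{y_d(t)-y_d(s_m)}\}.\]
The integral of the last term over $I$ is at most $\tau$ times the variation of $y_d$. Together with the bound for $\zeta$ we get $|\int_I(f^\tau-f)\,dt|\le C\kappa_\tau\tau$. The tracking term for the damage is covered by Step 2.
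\end{proof}

\subsection{Discretization of the states}
The following estimate is uniform over all bounded piecewise constant loads, however strongly they oscillate.

\begin{theorem}\label{thm:state}
Let $l\in\Ladt$ be $R$-bounded, and let $\tau$ be small, depending only on $R$ and the data. Then for all $t\in(0,T]$,
\begin{align*}
\norm{d(t)-\dth(t)}&\le C(\tau+h^{3/2}),\\
\norm{y(t)-\yth(t)}+\norm{d(t)-\dth(t)}_1&\le C(\tau+h^2).
\end{align*}
\end{theorem}
\begin{proof}
Let $e=d-\dth$ and $\theta_m=P_hd(t_m)-d_{h,m}$, so that $\theta_0=0$. Let $p\in\{1,2\}$. By \eqref{eq:bounds} and \eqref{eq:proj},
\[\norm{e(t)}_p\le\norm{\theta_m}_p+C(\tau+h^{1+1/p})\qquad\text{for }t\in I_m .\]
Integrate \eqref{eq:ode} over $I_m$, apply $P_h$ and subtract \eqref{eq:scheme}. The $L^p$-stability of $P_h$ gives
\[\norm{\theta_m}_p\le\norm{\theta_{m-1}}_p+C\int_{I_m}\norm{y(t)-\yth(t)}+\norm{e(t)}_p\,dt .\]
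From \eqref{eq:E3} with $d'=d$ and from \eqref{eq:E1} we have $\norm{y-\yth}\le C(h^2+\norm e)$. The discrete Gronwall lemma with $p=2$ proves the first estimate. Inserting it into \eqref{eq:E3} gives $\norm{y-\yth}\le C(\tau^2+h^2+\norm e_1)$. The discrete Gronwall lemma with $p=1$ proves the second estimate.
\end{proof}

\begin{remark}
Consider \eqref{eq:S} with $l\in H^1(I;L^2(\Omega))$, as in \cite{HR}. The scheme then uses the means of $l$ over the $I_m$, which differ from $l$ by $O(\tau)$ in $L^2(\IO)$. Theorem \ref{thm:state}, \eqref{eq:E1} and \eqref{eq:stab} give $\norm{\varphi-\varphi_{\tau h}}_\IO\le C(\tau+h^2)$ and $\norm{d-\dth}_\IO\le C(\tau+h^{3/2})$. This improves the spatial order $3/2-\epsilon$ obtained there.
\end{remark}

\section{Error estimates for the optimal control problem}
\subsection{The continuous and the discrete problem}
Put $\jth(l)=J(\yth,\dth,l)$ and
\[\ovj=\inf_{l\in\Lad}j(l),\qquad\ovj_{\tau h}=\inf_{l\in\Ladt}\jth(l).\]
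In space this is a variational discretization in the sense of \cite{MH05}. The discrete state is a continuous function of the $L^2$-projections of the $l_m$ onto $V_h$, or onto $V_h^2$ for \eqref{eq:Q}. Hence a discrete minimizer exists whenever $U$ is weakly closed. If $U$ is the whole space or a closed ball around zero, this projection keeps a load admissible, and it lowers the cost unless it leaves the load unchanged. In that case the discrete minimizers are exactly those of the problem with dG(0)cG(1) controls.

It suffices to consider bounded loads. For \eqref{eq:Q} this is part of Assumption \ref{ass}. For \eqref{eq:S} it is the content of the next lemma.

\begin{lemma}\label{lem:trunc}
Consider \eqref{eq:S} and let $\tau$ be small. There is an $R$, independent of the grids and of $r$, such that $\ovj$ and $\ovj_{\tau h}$ do not change if only $R$-bounded loads are admitted. Every discrete minimizer is $R$-bounded.
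\end{lemma}
\begin{proof}
We give the proof for $j$; it is the same for $\jth$. All constants are independent of $r$, since $|(v-r)^+|\le|v|$. Fix $l_0\in U$, regarded as a constant load, and let $R\ge1+\norm{l_0}$. Let $j(l)\le j(l_0)$, so that $\norm l_\IO\le C$. Let $l'$ equal $l_0$ on $\mathcal E=\{t:\norm{l(t)}>R\}$ and $l$ elsewhere. The corresponding damages $d$ and $d'$ are bounded in $L^\infty(I;L^2(\Omega))$ independently of $R$. By \eqref{eq:stab} they differ by at most $C\int_{\mathcal E}\norm l\,dt$.

Write $j(l)=\int_Ic(t,l(t),d(t))\,dt$. We have
\begin{align*}
c(t,l',d')-c(t,l',d)&\le C(1+\norm{l'})\norm{d-d'}&&\text{on }I,\\
c(t,l_0,d)-c(t,l,d)&\le C-\tfrac{\alpha_l}2\norm l^2&&\text{on }\mathcal E .
\end{align*}
Therefore $j(l')-j(l)\le\int_{\mathcal E}(C_1\norm l-\frac{\alpha_l}2\norm l^2)\,dt$, with $C_1$ independent of $R$. For $R\ge2C_1/\alpha_l$ this is negative unless $\mathcal E$ is a null set.
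\end{proof}

\subsection{A priori error estimates}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. There are $\tau_0,C>0$ such that for all time grids with $\tau\le\tau_0$ and all $h$,
\[|\ovj-\ovj_{\tau h}|\le C(\kappa_\tau\tau+h^2).\]
Every global minimizer $\ovl_{\tau h}$ of $\jth$ in $\Ladt$ satisfies
\[0\le j(\ovl_{\tau h})-\ovj\le C(\kappa_\tau\tau+h^2).\]
The constants depend on $d_d$ only through a bound for its $L^\infty$-norm.
\end{theorem}
\begin{proof}
Take $R$ from Lemma \ref{lem:trunc}, or $R=\sup_{l\in U}\norm l$ for \eqref{eq:Q}. Let $l\in\Ladt$ be $R$-bounded. We have
\[\tfrac12\norm{\dth-d_d}_\IO^2-\tfrac12\norm{d-d_d}_\IO^2=(\dth-d,d-d_d)_\IO+\tfrac12\norm{\dth-d}_\IO^2 ,\]
and $d-d_d$ is bounded in $L^\infty(\IO)$ by \eqref{eq:bounds}. Thus the first term on the right is controlled by the $L^1$-error of the damage. The tracking term for $y$ is controlled by the $L^2$-error of $y$. Theorem \ref{thm:state} gives
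\begin{equation}\label{eq:consistency}
|j(l)-\jth(l)|\le C(\tau+h^2).
\end{equation}
Since $\Ladt\subset\Lad$, it follows that $\ovj\le\ovj_{\tau h}+C(\tau+h^2)$.

Conversely, let $l\in\Lad$ be $R$-bounded. The load $l^\tau$ of Theorem \ref{thm:sampling} is $R$-bounded too, so
\[\ovj_{\tau h}\le\jth(l^\tau)\le j(l^\tau)+C(\tau+h^2)\le j(l)+C(\kappa_\tau\tau+h^2).\]
The constant does not depend on $l$, and we may pass to the infimum. The second assertion follows from the first and from \eqref{eq:consistency} with $l=\ovl_{\tau h}$.
\end{proof}

Section 5 shows that the discrete controls need not converge strongly. For the damage we have two estimates, of which the second needs no growth condition. We write $d(l)$ for the continuous damage of $l$, and $\ovd_{\tau h}$ for the discrete damage of a global discrete minimizer.

\begin{corollary}\label{cor:damage}
In the situation of Theorem \ref{thm:main} let $U$ be weakly closed.
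\begin{enumerate}
\item Suppose that there are $\gamma>0$ and $\ovd\in L^2(\IO)$ with $j(l)\ge\ovj+\gamma\norm{d(l)-\ovd}_\IO^2$ for all $l\in\Lad$. Then $\norm{\ovd-\ovd_{\tau h}}_\IO^2\le C(\kappa_\tau\tau+h^2)$.
\item Let $w\in L^\infty(\IO)$ and consider the desired damages $d_d+sw$. For almost every $s\in(0,1)$, the quantity $(d(l),w)_\IO$ has the same limit $m(s)$ along all minimizing sequences, and
\[\int_0^1\bigl|m(s)-(\ovd_{\tau h}^{\,s},w)_\IO\bigr|^2ds\le C(\kappa_\tau\tau+h^2).\]
\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows from Theorems \ref{thm:main} and \ref{thm:state}. For the second part let $f(s)=\inf_l\{j(l)-s(d(l),w)_\IO\}$, and let $f_{\tau h}$ be its discrete counterpart. They differ from the respective optimal values for $d_d+sw$ by the same polynomial in $s$. Hence $e=f-f_{\tau h}$ satisfies $|e|\le C(\kappa_\tau\tau+h^2)$ on $[-1,2]$.

Both functions are concave and uniformly bounded on $[-1,2]$. Their derivatives are therefore monotone and uniformly bounded on $[0,1]$. Every accumulation point of $-(d(l),w)_\IO$ along a minimizing sequence is a supergradient of $f$. Thus $m=-f'$ almost everywhere, and likewise on the discrete level. Integration by parts gives
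\[\int_0^1|e'|^2ds\le\sup|e|\,\bigl(2\sup|e'|+\operatorname{Var}e'\bigr)\le C(\kappa_\tau\tau+h^2).\qedhere\]
\end{proof}

\section{Examples}
In this section we consider \eqref{eq:S} with $U=L^2(\Omega)$ and $d_0=0$. Let $B=-\alpha\Delta+\beta$ with domain $Z=H^2(\Omega)\cap H_0^1(\Omega)$.

\subsection{A problem without an optimal control}
We take $y_d=0$ and construct $d_d$. First we change the control variable. Put
\begin{gather*}
K=\alpha_l\beta B(\alpha_lB^2+1)^{-1},\qquad\Lambda=\beta(1-K),\qquad\Gamma=1+\alpha_l\beta^2(\alpha_lB^2+1)^{-1},\\
\norm z_Z^2=\beta^{-2}\{\alpha_l\norm{Bz}^2+\norm z^2\}.
\end{gather*}
The operator $K$ maps $L^2(\Omega)$ boundedly into $Z\subset C^{0,1/2}(\overline\Omega)$. We have
\[K=\beta\int_0^\infty e^{-sB}\cos(s/\sqrt{\alpha_l})\,ds,\qquad\norm{e^{-sB}v}_\infty\le e^{-\beta s}\norm v_\infty .\]
Hence $\norm{Kv}_\infty\le\vartheta\norm v_\infty$ with some $\vartheta<1$.

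Let $z=\beta(\varphi-Kd)$. Inserting $l=B\varphi-\beta d$ and completing the square gives
\begin{gather}
\delta\,\partial_td=(z-\Lambda d-r)^+,\qquad d(0)=0,\label{eq:zode}\\
j(l)=\int_I\tfrac12\norm z_Z^2+\tfrac12(\Gamma d,d)-(d,d_d)+\tfrac12\norm{d_d}^2\,dt .\label{eq:zcost}
\end{gather}
Every $z\in L^2(I;Z)$ arises from exactly one load. For $T_0\in(0,T]$, $\lambda>0$ and $0\le\rho\in C_c^\infty(\Omega)$ we consider the auxiliary functional
\[A(z)=\int_0^{T_0}H(z,d)\,dt=\tfrac12\int_0^{T_0}\norm z_Z^2\,dt-\lambda\delta(\rho,d(T_0)),\]
where $H(z,d)=\frac12\norm z_Z^2-\lambda(\rho,(z-\Lambda d-r)^+)$. We tune $\lambda$ so that a little damage pays off, but not much.

\begin{lemma}\label{lem:aux}
One can choose $T_0$, $\lambda$ and $\rho$ such that $-\infty<\inf A<0$ and such that every $z$ with $A(z)\le0$ satisfies
\[\int_0^{T_0}\norm z_Z^2\,dt\le C,\qquad\sup_{t\le T_0}\norm{\Lambda d(t)}_\infty\le\frac r2,\qquad|\{t<T_0:\partial_td(t)\ne0\}|\le\frac{T_0}4 .\]
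\end{lemma}
\begin{proof}
\emph{Step 1: A point reward.} Let $c_Z$ be the norm of the compact embedding $Z\subset C(\overline\Omega)$. There are $x_0\in\Omega$ and $\zeta\in Z$ with $\norm\zeta_Z=1$ and $\zeta(x_0)=\norm\zeta_\infty=c_Z$. Then $z(x_0)=c_Z(\zeta,z)_Z$ for all $z\in Z$. With $\lambda_0=2r/c_Z^2$ and $z_0=2r\zeta/c_Z$ we obtain
\[H_0(z):=\tfrac12\norm z_Z^2-\lambda_0(z(x_0)-r)^+=\tfrac12\min\{\norm z_Z^2,\norm{z-z_0}_Z^2\}.\]
The function $v_0=(z_0-r)^+$ satisfies $v_0(x_0)=\norm{v_0}_\infty=r$. Therefore
\[(\Lambda v_0)(x_0)\ge\beta(1-\vartheta)r=:2c_1>0 .\]

\emph{Step 2: Lower bounds for $H$.} For $\eta>0$ let $\rho$ have integral one and be supported within distance $\eta$ of $x_0$. Define $z_\rho\in Z$ by $(z_\rho,\cdot)_Z=(\rho,\cdot)$, and put $\lambda_\rho=2r/\norm{z_\rho}_Z^2$. We consider $\lambda\in(\lambda_\rho,\lambda_\rho+\eta)$ and $\norm d_\infty\le\eta$, and write $v=(z-\Lambda d-r)^+$. As $\eta\to0$, the embedding $Z\subset C^{0,1/2}(\overline\Omega)$ yields
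\[z_\rho\to c_Z\zeta\ \text{ in }Z,\qquad\lambda\to\lambda_0,\qquad\sup_{z,d}\frac{|H(z,d)-H_0(z)|}{1+\norm z_Z}\to0 .\]
Fix $\epsilon>0$ such that, for all small $\eta$, the inequality $\norm{z-z_0}_Z\le\epsilon$ implies $v>0$ on the support of $\rho$ and $(\rho,\Lambda v)\ge c_1$. We call $(z,d)$ \emph{regular} in this case, \emph{idle} if $v=0$, and \emph{exceptional} otherwise. For small $\eta$ we have $\norm{\Lambda d}_\infty\le r/2$, and hence
\begin{equation}\label{eq:price}
v\ne0\quad\Longrightarrow\quad\norm z_Z\ge r/(2c_Z).
\end{equation}
So exceptional $z$ stay away from both zeros of $H_0$. We can now fix $\eta$, $\rho$ and $c_0>0$ such that
\begin{equation}\label{eq:cases}
H(z,d)\ge\begin{cases}0&\text{in the idle case},\\-\gamma+\lambda(\rho,\Lambda d)&\text{in the regular case},\\c_0(1+\norm z_Z^2)&\text{in the exceptional case}.\end{cases}
\end{equation}
Here $\gamma=\frac12\lambda^2\norm{z_\rho}_Z^2-\lambda r$ is positive and tends to zero as $\lambda\searrow\lambda_\rho$. The middle line holds because in the regular case $H=\frac12\norm{z-\lambda z_\rho}_Z^2-\gamma+\lambda(\rho,\Lambda d)$.

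\emph{Step 3: Choice of $T_0$ and $\lambda$.} In this step the constants do not depend on $T_0$ or $\lambda$. Gronwall's lemma gives $\norm{d(t)}_\infty\le C\int_0^t\norm z_Z\,ds$. Thus $A$ is bounded below, and $A(z)\le0$ implies $\int_0^{T_0}\norm z_Z^2\,dt\le CT_0$ and $\norm{d(t)}_\infty\le CT_0$ for $t\le T_0$. We take $T_0$ so small that the last bound is at most $\eta$.

Let $a(t)$ be the measure of the regular times in $(0,t)$, and put $a_0=a(T_0)$. Let $b_0$ be the integral of $1+\norm z_Z^2$ over the exceptional times in $(0,T_0)$. By \eqref{eq:zode} we have $\delta(\rho,\Lambda d(t))\ge c_1a(t)-Cb_0$. The integral of $a$ over the regular times is $a_0^2/2$. Hence \eqref{eq:cases} gives
\[0\ge A(z)\ge-\gamma a_0+\frac{\lambda c_1}{2\delta}a_0^2+(c_0-CT_0)b_0 .\]
Fix $T_0$ with $CT_0\le c_0/2$. Then $a_0\le C\gamma$ and $b_0\le C\gamma^2$. Finally fix $\lambda$ so close to $\lambda_\rho$ that $a_0+b_0\le T_0/4$.

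It remains to show that $\inf A<0$. Take $z=\lambda z_\rho$ on $(0,s)$ and $z=0$ afterwards. Then $H\le-\gamma+Cs$ on $(0,s)$ and $H\le0$ afterwards, so $A(z)<0$ for small $s$.
\end{proof}

A minimizer of $A$ cannot let the damage grow slowly.

\begin{lemma}\label{lem:gap}
There is $c_2>0$ such that for every minimizer $z$ of $A$ the set $\mathcal E=\{t<T_0:0<\norm{\partial_td(t)}<c_2\}$ has measure zero.
\end{lemma}
\begin{proof}
Let $z'$ equal zero on $\mathcal E$ and $z$ elsewhere, and let $d'$ be its damage. Since $\norm{\Lambda d}_\infty\le r/2$, the function $d$ solves \eqref{eq:zode} for $z'$ up to the residual $\delta1_{\mathcal E}\partial_td$. Gronwall's lemma gives $\norm{d(T_0)-d'(T_0)}\le Cc_2|\mathcal E|$. By \eqref{eq:price},
\[0\le A(z')-A(z)\le\Bigl(Cc_2-\frac{r^2}{8c_Z^2}\Bigr)|\mathcal E| ,\]
with $C$ independent of $z$ and $c_2$. For small $c_2$ this forces $|\mathcal E|=0$.
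\end{proof}

\begin{theorem}\label{thm:nonexistence}
Consider \eqref{eq:S} with $U=L^2(\Omega)$, $d_0=0$ and $y_d=0$. For every convex polygon or polyhedron $\Omega$ and all $T,\alpha,\beta,\delta,r,\alpha_l>0$ there is $d_d\in C(\overline I\times\overline\Omega)$ for which $j$ has no minimizer in $L^2(\IO)$. Moreover, there is $\ovd\in C(\overline I\times\overline\Omega)$ with
\begin{equation}\label{eq:growth}
j(l)\ge\ovj+\tfrac12\norm{d(l)-\ovd}_\IO^2\qquad\forall l\in L^2(\IO).
\end{equation}
\end{theorem}
\begin{proof}
We take the limit damage of a minimizing sequence for $A$, slow it down, and use it as the target.

\emph{Step 1: The limit path.} Let $z_n$ be a minimizing sequence with $A(z_n)<0$, and let $p_n$ be its damage. By Lemma \ref{lem:aux} we have $\norm{\Lambda p_n}_\infty\le r/2$, so the control $z=0$ freezes the damage at any point of the path. Equation \eqref{eq:zode} is autonomous. We may therefore cut out the times with $\partial_tp_n=0$, concatenate the remaining ones and continue with $z=0$. This does not increase $A$. So we may assume that $z_n=0$ and $p_n$ is constant on $[T_0/4,T]$.

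The $z_n$ are bounded in $L^2(I;Z)$. Hence $\partial_tp_n$ is bounded in $L^2(I;C(\overline\Omega))$. Gronwall's lemma applied to $p_n(t,x)-p_n(t,x')$ bounds $p_n(t)$ in $C^{0,1/2}(\overline\Omega)$. A subsequence therefore converges uniformly on $\overline I\times\overline\Omega$ to some $p\in H^1(I;L^2(\Omega))$. We have $p(0)=0$ and $\lambda\delta(\rho,p(T_0))\ge-\inf A>0$, so $p$ is not constant.

\emph{Step 2: The target.} Choose $\theta\in(0,1)$ so small that the set $\{s:0<\theta\norm{\partial_tp(s)}<c_2\}$ has positive measure. Choose $s_0\in[0,T_0/4]$ such that $(s_0,s_0+\theta T_0/4)$ meets this set in positive measure. Define $\sigma$ by $\sigma(0)=0$, $\sigma'=\theta$ on $\mathcal S=(s_0,s_0+T_0/4)$ and $\sigma'=1$ elsewhere. Then $\sigma(T_0/2)\ge T_0/4$. The function $\ovd=p\circ\sigma$ satisfies
\begin{equation}\label{eq:slow}
0<\norm{\partial_t\ovd(t)}<c_2\quad\text{on a subset of $(0,T_0)$ of positive measure}.
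\end{equation}
Take a smooth function $\chi\colon[0,T]\to[0,1]$ with $\chi=1$ on $[0,T_0/2]$ and $\chi=0$ on $[T_0,T]$. We put
\[d_d=\Gamma\ovd-\lambda\delta\chi'\rho\in C(\overline I\times\overline\Omega).\]
Integration by parts in \eqref{eq:zcost} gives, with a constant $j_0$ independent of $l$,
\begin{equation}\label{eq:split}
j(l)=j_0+\int_I\tfrac12\norm z_Z^2-\lambda\delta\chi(\rho,\partial_td)+\tfrac12(\Gamma(d-\ovd),d-\ovd)\,dt .
\end{equation}
Since $\rho\ge0$, $\partial_td\ge0$ and $\Gamma\ge1$, it follows that
\begin{equation}\label{eq:lower}
j(l)\ge j_0+A(z)+\tfrac12\norm{d-\ovd}_\IO^2 .
\end{equation}

\emph{Step 3: The infimum.} Choose continuous piecewise linear functions $\sigma_n$ with slopes in $\{0,1\}$ that agree with $\sigma$ outside $\mathcal S$ and converge uniformly to $\sigma$. The control $\sigma_n'\cdot(z_n\circ\sigma_n)$ is $z_n$ with pauses inserted. Its damage is $p_n\circ\sigma_n$, which is constant after $T_0/2$ and converges uniformly to $\ovd$. By \eqref{eq:split} its cost is $j_0+A(z_n)+o(1)$. Together with \eqref{eq:lower} this proves $\ovj=j_0+\inf A$ and \eqref{eq:growth}.

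If $l$ were optimal, \eqref{eq:lower} would show that $z$ minimizes $A$ and that $d=\ovd$. By \eqref{eq:slow} this contradicts Lemma \ref{lem:gap}.
\end{proof}

These data satisfy Assumption \ref{ass}. By Theorem \ref{thm:main}, the discrete optimal controls form a minimizing sequence as $\tau,h\to0$. Since $j$ is continuous, no subsequence converges strongly in $L^2(\IO)$. By \eqref{eq:growth} and Corollary \ref{cor:damage}, the discrete optimal damage still converges to $\ovd$, with order $(\kappa_\tau\tau)^{1/2}+h$.

\subsection{Sharpness of the order}
Let $\mu$ be the first eigenvalue of $B$, and let $w_1$ be a corresponding eigenfunction with $\norm{w_1}=1$.

\begin{proposition}\label{prop:sharp}
Consider \eqref{eq:S} with $U=L^2(\Omega)$, $d_0=0$, $d_d=0$ and $y_d=\epsilon1_{(0,T/2)}w_1$, where $\epsilon>0$ is small and fixed. There is $c>0$ such that $\ovj_{\tau h}-\ovj\ge c(\tau+h^2)$ for all small $h$ and all sufficiently fine equidistant time grids with odd $M$.
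\end{proposition}
\begin{proof}
Dividing all variables by $\epsilon$ leads to the problem with $\epsilon=1$ and threshold $r/\epsilon$. The bound in Lemma \ref{lem:trunc} does not depend on the threshold, so discrete minimizers satisfy $\norm{l_m}\le C\epsilon$. By \eqref{eq:Ghinfty} they cause no damage if $\epsilon$ is small. Hence $\norm{l_m}\ge\mu_h\norm{\varphi_{h,m}}$, where $\mu_h$ is the first discrete eigenvalue.

The $L^2$-projection of $1_{(0,T/2)}$ onto the piecewise constants has squared norm $T/2-\tau/4$. Minimizing over $\norm{\varphi_{h,m}}$ on each $I_m$ gives
\[\ovj_{\tau h}\ge\frac{\epsilon^2}2\Bigl(\frac T2-\frac{T/2-\tau/4}{1+\alpha_l\mu_h^2}\Bigr).\]
For small $\epsilon$ the load $\mu y_d/(1+\alpha_l\mu^2)$ causes no damage either, and so
\[\ovj\le\frac{\epsilon^2}2\Bigl(\frac T2-\frac{T/2}{1+\alpha_l\mu^2}\Bigr).\]
Finally, $\mu_h\to\mu$ and $\mu_h-\mu\ge c\inf_{\psi\in V_h}\norm{\nabla(w_1-\psi)}^2$ for small $h$ \cite{BO89}. The infimum is at least $ch^2$, because the meshes are quasi-uniform and $w_1$ is smooth with nonvanishing Hessian on some ball.
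\end{proof}

\end{document}
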